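# Instance-Optimal Estimation with Untrusted LLM Judges

Claude

*Autonomous unpublished manuscript*

**Abstract.** LLM judges are cheap but biased, while trusted ratings are noisy and expensive. Existing theory for estimating per-query scores on a budget assumes that every judge is unbiased. We ask how many trusted labels are needed to score $K$ prompt–response pairs with a guaranteed $\ell_p$-error when nothing is assumed about the LLM judges. We first determine the cost of *certifying* a score vector, up to constants, for every finite $p$, variance profile and confidence level. For bounded ratings and average error $\eta$, it is of order $\eta^{-2}$ for $p<2$, $\eta^{-2}\log(1/\eta)$ for $p=2$, and $\eta^{-p}$ for $p>2$, however large $K$ is. Estimation from trusted labels alone costs $K/\eta^2$. For every model of the judges, the certification cost is the additive price of remaining correct when the model fails. We then give an algorithm whose cost has three terms: the disagreement among the judges, the error of the best judge on each query, and certification. For equal trusted variances we prove a matching local minimax lower bound. The Fano-type allocation geometry of Lee et al. (2026), which is suboptimal for their problem, turns out to govern certification, apart from a necessary entropy factor at $p=2$.

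## 1 Introduction

Scoring individual model responses is now largely delegated to LLM judges. Saha et al. (2026) studied how to spread a budget over queries for one judge. Lee et al. (2026) treated several judges with different costs and variances. They showed that $\ell_p$-error $\varepsilon$ requires a budget of about $\mathcal A_p^*/\varepsilon^2$, where
$$\mathcal A_p^*=\Big(\sum_k\min_j\,(c_j\sigma_{k,j}^2)^{\frac p{p+2}}\Big)^{\frac{p+2}p}.$$

Both works assume unbiased judges. If a cheap judge is consistently wrong, a variance-driven allocation sends it the whole budget, and the error does not vanish. Lee et al. observe error plateaus on real data and leave biased judges open. Without an unbiased source the scores are not identifiable, so some trusted labels, such as human ratings, must be bought. This leads to our question:

> *How many trusted labels are needed to guarantee accurate scores, if the LLM judges may be arbitrarily wrong but are in fact mostly right?*

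We call this problem *certified multi-judge estimation*. An algorithm must be correct whatever the judges do, and we measure its cost instance by instance.

**Contributions.**

*(a) The cost of certification.* We construct an audit that distinguishes error at most $\varepsilon$ from error above $(1+\gamma)\varepsilon$ with $O(\mathcal V)$ trusted labels, for an explicit $\mathcal V$ (Section 3). For ratings in $[0,1]$, $\varepsilon=\eta K^{1/p}$ and $K\ge\eta^{-p}\log\frac1\delta$,
$$\mathcal V\asymp\log\frac1\delta\cdot\begin{cases}\eta^{-2},&p<2,\\ \eta^{-2}\log(1/\eta),&p=2,\\ \eta^{-p},&p>2.\end{cases}\tag{1}$$

*(b) An adaptive algorithm.* Our algorithm Propose–Repair–Audit (PRA) uses $O(\mathcal D+\mathcal R+\mathcal V)$ trusted labels (Section 4). Here $\mathcal D$ depends on the observed disagreement among the judges, and $\mathcal R$ on the unknown error of the best judge for each query. It can also compete with the best sub-panel of judges (Section 6).

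*(c) Matching lower bounds.* Every correct algorithm pays $\Omega(\mathcal V)$ on *every* instance with Gaussian trusted labels, even if all judges are perfect. For equal trusted variances, the other two terms are locally minimax optimal up to a constant rescaling of $\varepsilon$ (Section 5).

**Related Work.** Prediction-powered inference (Angelopoulos et al., 2023; Cowen-Breen et al., 2026) uses trusted labels to debias aggregate quantities. Our target is the whole score vector.

With equally many labels per query and noise variance $\sigma^2$, certifying an $\ell_2$-ball takes order $\sigma^2K^{3/2}/\varepsilon^2$ labels (Li, 1989; Baraud, 2004). For small $\varepsilon$ and fixed $\delta$, we show that adaptive sampling reduces this to exactly the order $\sigma^2K\log K/\varepsilon^2$. The closest adaptive results concern tests of an exact null hypothesis. Castro (2014) treats sparse signal detection. Blanca et al. (2023) test identity of distributions from coordinate samples, with bounds that match up to logarithmic factors.

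Our random thresholds come from precision sampling (Andoni et al., 2011), a relative of the multiscale strategy of Levin (1987). A logarithm also appears in precision sampling, where precisions are fixed in advance and errors are adversarial. Our lower bound must handle stochastic noise and fully adaptive algorithms. Our early-stopping probe follows sequential thresholding (Haupt et al., 2011; Malloy and Nowak, 2014). Testing advice before relying on it was studied for passive Gaussian samples by Bhattacharyya et al. (2025).

## 2 Problem Setting

There are $K$ queries with unknown scores $s\in[0,1]^K$. A *trusted label* for query $k$ costs $1$. It is an independent draw $Y$ from a law satisfying $\mathbb Ee^{t(Y-s_k)}\le e^{t^2\sigma_k^2/2}$ for all $t$, where $\sigma_k>0$ is known. For ratings in $[0,1]$ one may take $\sigma_k=1/2$.

Calling LLM judge $j\in[J]$ on query $k$ costs $c_j>0$. It returns an independent draw from an unknown law on $[0,1]$, which need have no relation to $s_k$.

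An *instance* consists of $s$ and all these laws. It is *Gaussian* if the trusted laws are $\mathcal N(s_k,\sigma_k^2)$. We write $N_k$ for the number of trusted labels drawn on query $k$, and $N=\sum_kN_k$.

**Definition 2.1 (Certified Algorithm).** An adaptive algorithm is *$(\varepsilon,\delta,\ell_p)$-certified* if, on every instance, it stops almost surely and its output satisfies $\mathbb P(\|\hat s-s\|_p\le\varepsilon)\ge1-\delta$.

Throughout, $1\le p<\infty$, $\delta\le1/32$, and
$$L=\log\tfrac1\delta,\qquad m=\max\{L,\varepsilon^p\},\qquad \tau_k=\frac{\varepsilon\sigma_k}{\|\sigma\|_p},\qquad\bar\sigma=\max_k\sigma_k .$$
Note that $\|\tau\|_p=\varepsilon$. We assume $\max_k\tau_k\le1/12$. For equal variances this says that $\eta=\varepsilon/K^{1/p}\le1/12$. Constants, including those hidden in $\lesssim$, depend only on $p$ and, where it appears, the tolerance $\gamma\in(0,1]$. The symbol $\wedge$ denotes the coordinatewise minimum.

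**Discussion.** The model covers judges run at temperature zero, biases shared by all judges, and biases that vary arbitrarily across queries. The score is defined by the trusted source, for example as the mean rating of a population of annotators.

## 3 Auditing a Proposed Score Vector

Define the *certification cost*
$$\mathcal V(\varepsilon,\delta)=\frac{KL}m+\frac L{\varepsilon^2}\cdot\begin{cases}\|\sigma\|_p^2,&p<2,\\ \sum_k\sigma_k^2\log\Big(e+\dfrac{\|\sigma\|_2^2}{m\sigma_k^2}\Big),&p=2,\\ \|\sigma\|_2^2\min\{1,\varepsilon^{2-p}\},&p>2.\end{cases}\tag{2}$$
Setting $\sigma_k=1/2$ gives (1). We will use three immediate properties: $\mathcal V\ge1$, the ratio $\mathcal V/L$ is nonincreasing in $L$, and dividing $\varepsilon$ by a constant changes $\mathcal V$ by at most a constant factor.

The audit is built from a test of a single proposed score $a_k$.

> **Algorithm 1: Probe$(k,a_k,u,n,M)$**
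>
> Draw trusted labels on query $k$ in batches of size $n$. After batch $i$, let $\bar X_i$ be the mean of all labels so far, minus $a_k$. If $|\bar X_i|\le u$, return $0$. If this has not happened after $M$ batches, return $\bar X_M$.

Let $\beta$ be a small constant and $b$ a large one, both fixed in Appendix A. Put
$$I=L/\beta^3,\qquad h(t)=I|t/\varepsilon|^p,\qquad\lambda_k=\max\{h(t)/t^2:\ \beta\tau_k\le t\le\min(1,2\varepsilon)\}.$$

> **Algorithm 2: Audit$(a,\varepsilon,\delta)$**
>
> 1. Draw independent uniform $\xi_k\in(0,1)$ and set $U_k=\max\{\beta\tau_k,\varepsilon(\xi_k/I)^{1/p}\}$. Keep query $k$ if $U_k\le1$.
> 2. Set $n_k=\lceil b\sigma_k^2(U_k^{-2}+\lambda_k)\rceil$ for kept queries and $n_k=0$ otherwise. Let $\bar n=\mathbb E\sum_kn_k$.
> 3. For each kept query, compute $\hat x_k=\mathrm{Probe}(k,a_k,U_k,n_k,M_k)$ with $M_k=\lceil\bar n/(Ln_k)\rceil$. Reject immediately if the total number of labels would exceed $64(17+2^p\beta^{-3})\bar n$.
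> 4. Accept if and only if $Z=\sum_{k:\hat x_k\ne0}\max\{1,h(\hat x_k)\}$ is at most $((1+\beta)^p+2\beta)I$.

**Theorem 3.1 (Audit).** For every instance and every $a\in[0,1]^K$, Audit draws at most $C\mathcal V(\varepsilon,\delta)$ trusted labels. If $\|s-a\|_p\le\varepsilon$, it accepts with probability at least $15/16$. If $\|s-a\|_p>(1+\gamma)\varepsilon$, it accepts with probability at most $\delta$.

*Proof sketch.* An error of size $t$ exceeds its threshold with probability $\min\{1,h(t)\}$, so $Z/I$ estimates $\|s-a\|_p^p/\varepsilon^p$. A union bound over the probes would cost an extra logarithm. We avoid it because an accurate score passes its probe after $O(1)$ batches on average. Only $O(L)$ probes run long, and each can be given a $1/L$ share of the budget. The full proof is in Appendix A. ∎

## 4 PRA: An Adaptive Algorithm and its Cost

A proposal that fails the audit may still be right on most queries. For a vector $x$ of errors, define the *repair cost*
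$$\mathcal R(x,\varepsilon)=K\cdot\min\big\{n\in\mathbb N_0:\ \big\||x|\wedge\bar\sigma/\sqrt n\big\|_p\le\varepsilon\big\},$$
where $\bar\sigma/\sqrt0=\infty$. It vanishes if $\|x\|_p\le\varepsilon$, and it never exceeds $K\lceil\bar\sigma^2/\eta^2\rceil$.

The procedure **Repair$(a,n,\varepsilon)$** returns $a$ if $n=0$. Otherwise it runs Probe on every query with $u=\bar\sigma/\sqrt n$, batch size $n$ and $M=\lceil K(u/\varepsilon)^p\rceil$. It returns $a+\hat x$, clipped to $[0,1]^K$. If it would draw more than $C_1Kn$ labels, it stops and returns $a$. The constant $C_1$ is fixed in Lemma B.1.

A *proposer* is any procedure that, given a budget $B$, spends at most $B$ and returns a vector in $[0,1]^K$. Put $\varepsilon_0=\varepsilon/(2C_1)$.

> **Algorithm 3: Propose–Repair–Audit (PRA)**
>
> For $i=1,2,\dots$, with $B_i=2^i\mathcal V(\varepsilon,\delta)$:
> 1. Run the proposer with budget $B_i$ to obtain $a$.
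> 2. If Audit$(a,\frac\varepsilon{1+\gamma},2^{-i-1}\delta)$ accepts, return $a$.
> 3. Let $a'=\mathrm{Repair}(a,\lfloor B_i/K\rfloor,\varepsilon_0)$.
> 4. If Audit$(a',\frac\varepsilon{1+\gamma},2^{-i-1}\delta)$ accepts, return $a'$.

Every step uses fresh samples. Call a proposal $a$ *$B$-good* if $\|s-a\|_p\le\varepsilon/(1+\gamma)$ or $\mathcal R(s-a,\varepsilon_0)\le B$.

**Proposition 4.1.** PRA is $(\varepsilon,\delta,\ell_p)$-certified for every proposer. Suppose that on some instance, for every budget $B\ge B^*$, the proposal is $B$-good with probability at least $7/8$. Then the expected total cost on that instance is $O(B^*+\mathcal V(\varepsilon,\delta))$.

We now build a proposer from the judges' answers. A *verdict table* $A=(A_k)_k$ lists a finite nonempty set $A_k\subset[0,1]$ of candidate scores for each query. For example, $A_k$ may contain each judge's average answer. We treat the table as given and count the additional trusted labels.

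The error of the best judge on query $k$ is $d_k(s)=\min_{a\in A_k}|s_k-a|$. Neither this error nor the identity of that judge is known. Define the *disagreement cost*
$$\mathcal D(A,\varepsilon)=\min\Big\{\sum_kn_k:\ n\in\mathbb N_0^K,\ \sum_k\phi_k(n_k)\le\varepsilon^p\Big\},\qquad \phi_k(n)=\max_{a,a'\in A_k}|a-a'|^pe^{-n(a-a')^2/\bar\sigma^2}.$$
It is computable from the table. The procedure **Select$(A,\varepsilon)$** takes a minimizing allocation and draws $64n_k$ labels on query $k$. It picks the candidate nearest to their mean, or any candidate if $n_k=0$.

**Theorem 4.2 (Cost of PRA).** For every table $A$, PRA with a proposer based on Select is $(\varepsilon,\delta,\ell_p)$-certified, and on every instance
$$\mathbb EN\lesssim\mathcal D(A,\varepsilon/C)+\mathcal R(d(s),\varepsilon/C)+\mathcal V(\varepsilon,\delta).$$

*Proof sketch.* Select returns a vector whose errors are at most $5d(s)$, apart from a remainder of norm $O(\varepsilon/C)$. Repair then reduces the large errors to the noise level, while leaving almost all small errors untouched. Appendix B proves both this theorem and Proposition 4.1. ∎

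We make two remarks.

**(1) No logarithmic price for adaptation.** The bound has no explicit dependence on $J$. The quantity $\||x|\wedge u\|_p$ is the $\ell_p$ version of the ideal risk of Donoho and Johnstone (1994). Under a fixed design, mimicking that risk costs a logarithmic factor in $K$. Here it costs a constant.

**(2) An example.** Take $p=2$, $\sigma_k=1/2$, and verdicts on a fixed rating scale. Suppose the judges disagree on $\alpha K$ queries, and on all but $\rho K$ queries some judge is within a small multiple of $\eta$ of the truth. Without knowing $\rho$, PRA uses
$$O\big(\alpha K\log(1/\eta)+\rho K\eta^{-2}+L\eta^{-2}\log(1/\eta)\big)$$
labels, compared with order $K\eta^{-2}$ without the judges.

## 5 Local Minimax Lower Bounds

Our lower bounds use correctness only on Gaussian instances.

### 5.1 A Fano-Type Lower Bound at Every Instance

**Theorem 5.1 (Certification Lower Bound).** Every $(\varepsilon,\delta,\ell_p)$-certified algorithm satisfies $\mathbb EN\gtrsim\mathcal V(\varepsilon,\delta)$ on every Gaussian instance.

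*Proof sketch.* We perturb $s$ and leave the LLM judges unchanged, so that only trusted labels carry information. The main difficulty is the logarithm at $p=2$, which no single alternative reveals. We use sparse random perturbations at all dyadic scales, and show that one query's labels cannot be informative about many scales at once. The algorithm must therefore pay for almost every scale separately. The full proof is in Appendix C. ∎

The bound also holds for binary labels, with $\sigma_k=1/2$, whenever $s\in[1/4,3/4]^K$ and $\eta\le1/36$. Indeed, thresholding an $\mathcal N(\theta,1/4)$ label at $1/2$ gives a binary label with mean $\Phi(2\theta-1)$. On $[0,1]$, this map covers $[1/4,3/4]$ and has a $3$-Lipschitz inverse. An algorithm for binary labels thus yields a Gaussian one with accuracy $3\varepsilon$.

Now let $\mathcal C$ be any model of the judges, meaning any class of instances that contains a Gaussian one. Let $T_{\mathcal C}(\varepsilon)$ be the minimax expected cost over $\mathcal C$ for algorithms that need only attain error $\varepsilon$ with probability $31/32$ *on $\mathcal C$*. Let $T^{\rm cert}_{\mathcal C}(\varepsilon,\delta)$ be the minimax expected cost over $\mathcal C$ for certified algorithms.

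**Corollary 5.2 (The Price of Distrust).** For every such $\mathcal C$ and every $\gamma\in(0,1]$,
$$T_{\mathcal C}(\varepsilon)+\mathcal V(\varepsilon,\delta)\ \lesssim\ T^{\rm cert}_{\mathcal C}(\varepsilon,\delta)\ \lesssim\ T_{\mathcal C}\big(\tfrac\varepsilon{1+\gamma}\big)+\mathcal V(\varepsilon,\delta).$$

*Proof.* A certified algorithm is correct on $\mathcal C$, so the left inequality follows from Theorem 5.1. For the right one, take an algorithm for $\mathcal C$ with accuracy $\varepsilon/(1+\gamma)$ and expected cost at most $T=T_{\mathcal C}(\frac\varepsilon{1+\gamma})+1$. Make it a proposer by clipping its output and stopping it at cost $B$. By Markov's inequality, Proposition 4.1 applies with $B^*=16T$. ∎

In particular, Est-IVWE of Lee et al. can serve as the proposer. It then keeps its cost when the judges are unbiased, up to a constant factor and an additive $O(\mathcal V)$, and becomes correct when they are not.

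### 5.2 An Assouad-Type Lower Bound

Given $A$ and $s$, let $\mathcal S(A,s)$ be the set of $s'\in[0,1]^K$ for which the sorted entries of $d(s')$ are at most those of $d(s)$. On these instances, the best verdicts are at least as accurate as at $s$, up to relabeling the queries.

**Theorem 5.3 (Local Minimax Lower Bound).** Let the trusted labels be Gaussian with equal variances, and fix the laws of the LLM judges. For every $A$, every $s$, and every $(\varepsilon,\delta,\ell_p)$-certified algorithm,
$$\sup_{s'\in\mathcal S(A,s)}\mathbb E_{s'}N\gtrsim\mathcal D(A,C\varepsilon)+\mathcal R(d(s),C\varepsilon)+\mathcal V(\varepsilon,\delta).$$

*Proof sketch.* For $\mathcal R$, we hide scaled copies of the errors at random queries. For $\mathcal D$, a Lagrangian argument finds one pair of verdicts per query that is hard for all allocations at once. The full proof is in Appendix D. ∎

The bound of Theorem 4.2 at $s$ holds throughout $\mathcal S(A,s)$. So PRA matches algorithms designed for that neighborhood, up to constant factors in cost and accuracy.

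### 5.3 What the Two Allocation Geometries Measure

Lee et al. obtain $\mathcal A_p^*$ from an Assouad-type argument. Their Fano-type argument gives only $\mathcal A^*_{2p/(2-p)}$ for $p<2$ and $\mathcal A_\infty^*$ for $p\ge2$. For the trusted source alone, these two quantities equal $\|\sigma\|_p^2$ and $\|\sigma\|_2^2$, which are the coefficients in (2) for $\varepsilon\le1$ and $p\neq2$.

Thus the Assouad geometry measures the cost of finding the scores, and the Fano geometry the cost of checking them. The hardest errors to detect are dense for $p<2$ and sparse for $p>2$. At $p=2$ all sparsity levels are equally hard and their costs add. For fixed $\delta$ and $\varepsilon\le1$, the resulting factor is of the order of one plus the Shannon entropy of $(\sigma_k^2/\|\sigma\|_2^2)_k$.

## 6 Beyond One Panel: Choosing Which Judges to Use

A poor judge can inflate $\mathcal D$ without reducing $\mathcal R$. We therefore allow a finite family $\mathfrak A$ of tables, such as all sub-panels, or a collection of recalibrations and weighted averages. Write $d^A(s)$ for the best-verdict errors of table $A$, and put $\mathcal V_{\mathfrak A}=\mathcal V(\varepsilon,1/(64|\mathfrak A|))$.

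**Theorem 6.1.** There is an $(\varepsilon,\delta,\ell_p)$-certified algorithm such that, on every instance,
$$\mathbb EN\lesssim\min_{A\in\mathfrak A}\Big[\mathcal D(A,\varepsilon/C)+\mathcal R(d^A(s),\varepsilon/C)\Big]+\mathcal V(\varepsilon,\delta)+\mathcal V_{\mathfrak A}\log(e\mathcal V_{\mathfrak A}).$$

The proof is in Appendix E. For bounded ratings, competing with all $2^J-1$ sub-panels adds $\tilde O(J\eta^{-\max(p,2)})$ labels, independently of $K$.

## 7 Conclusion and Future Work

We have characterized the number of trusted labels needed for certified per-query evaluation with arbitrary LLM judges. At fixed average accuracy, the cost of certification stays bounded as the benchmark grows.

Several questions remain. The trusted variance bounds are assumed known, and Theorem 5.3 requires them to be equal. The last term of Theorem 6.1 is not claimed to be optimal. Our constants are not optimized or uniform in $p$, and we have not evaluated the algorithms empirically.

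## Appendix A. Proof of Theorem 3.1: Audit

We regard each probe's labels as drawn in advance, so that $\bar X_i$ is defined for all $i$.

**Lemma A.1.** Consider a probe with $v=\sigma_k^2/n\le u^2$ and output $\hat x$. Put $x=s_k-a_k$ and $\Gamma=\sup_{i\ge1}|\bar X_i-x|$.

1. $\mathbb P(\Gamma\ge t)\le2e^{-t^2/(2v)}$, and $\mathbb E|\hat x-x|^p\lesssim u^p$.
2. If $|x|\le u/2$, the expected number of batches is at most $17$, and $\mathbb E|\hat x|^p\lesssim u^p/M$.

*Proof.* With $\theta=t/v$, the process $\exp(\theta i(\bar X_i-x)-i\theta^2v/2)$ is a nonnegative supermartingale. It is at least $e^{t^2/(2v)}$ whenever $\bar X_i-x\ge t$. Ville's inequality, applied to both signs, gives the tail bound. The moment bound follows because $|\hat x-x|\le u+\Gamma$ always.

If $|x|\le u/2$, then $\mathbb P(|\bar X_i|>u)\le2e^{-i/8}$, and $1+\sum_{i\ge1}2e^{-i/8}\le17$. Moreover, with $\zeta=|\bar X_M-x|$,
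$$|\hat x|^p\le(2\zeta)^p\mathbf 1\{2\zeta>u\}\le(2\zeta)^{p+2}/u^2 .$$
Finally, $\mathbb E\zeta^{p+2}\lesssim(u^2/M)^{(p+2)/2}$. ∎

Write $x=s-a$, so that $|x_k|\le1$. The thresholds satisfy $\mathbb P(U_k\le t)=\min\{1,h(t)\}$ for $t\ge\beta\tau_k$. Define
$$g_k(t)=\mathbf 1\{U_k\le|t|\}\max\{1,h(t)\}.$$
This variable is either deterministic or Bernoulli, and
$$\mathbb Eg_k(t)=h(t)\mathbf 1\{|t|\ge\beta\tau_k\},\qquad\operatorname{Var}g_k(t)\le h(t).\tag{3}$$

We analyze the run without the label cap, which can only turn an acceptance into a rejection. Set $\hat x_k=0$ for queries that are not kept. A nonzero output exceeds $U_k$ in absolute value, so $Z=\sum_kZ_k$ with independent terms $Z_k=g_k(\hat x_k)$. We choose $\beta\le2^{-p-6}$ first, and then $b\ge\beta^{-2}$.

**Budget.** We claim that
$$\sum_k\mathbb P(U_k\le1)+\sum_k\sigma_k^2\Big(\lambda_k+\mathbb E[U_k^{-2};U_k\le1]\Big)\lesssim\mathcal V,\tag{4}$$
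which gives $\bar n\lesssim\mathcal V$. The first sum equals $K\min\{1,I/\varepsilon^p\}\lesssim KL/m$.

For $p\le2$, we have $\lambda_k\asymp L\varepsilon^{-p}\tau_k^{p-2}$, so $\sum_k\sigma_k^2\lambda_k\asymp L\|\sigma\|_p^2/\varepsilon^2$. For $p>2$, we have $\lambda_k\asymp L\varepsilon^{-2}\min\{1,\varepsilon^{2-p}\}$.

Put $u_*=\varepsilon m^{-1/p}\le\min\{1,\varepsilon\}$. Separating the atom of $U_k$ from its density gives
$$\mathbb E[U_k^{-2};U_k\le1]\le\frac I{\varepsilon^p}\Big((\beta\tau_k)^{p-2}+p\int_{\beta\tau_k}^{\max(\beta\tau_k,u_*)}t^{p-3}\,dt\Big).$$
For $p\ne2$ this is $O(\lambda_k)$. For $p=2$ it is $O(L\varepsilon^{-2}\log(e+u_*^2/\tau_k^2))$, where $u_*^2/\tau_k^2=\|\sigma\|_2^2/(m\sigma_k^2)$. This proves (4).

**Acceptance.** Suppose $\|x\|_p\le\varepsilon$. Write
$$Z_k\le g_k((1+\beta)x_k)+E_k,\qquad E_k=Z_k\mathbf 1\{|\hat x_k|>(1+\beta)|x_k|\}.$$
By (3) and Chebyshev's inequality, the first terms sum to at most $((1+\beta)^p+\beta)I$, except with probability $2^p/(\beta^2I)\le1/64$.

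For a kept query, let $r=2|\bar X_{M_k}-x_k|/(\beta U_k)$. If $E_k>0$, then $\hat x_k=\bar X_{M_k}$ and $r\ge|\hat x_k|/U_k>1$. Hence
$$E_k\le\max\{1,h(U_k)\}\,r^{p+2}\le(1+h(\tau_k))\,r^{p+2}.$$
Sub-Gaussian moment bounds give $\mathbb E[r^{p+2}\mid U_k]\le C_p/(\beta^2bM_k)$, where $C_p$ depends only on $p$. We also have $\sum_kh(\tau_k)=I$ and $\mathbb E\sum_{k\text{ kept}}1/M_k\le L\le I$. Therefore $\mathbb E\sum_kE_k\le2C_pI/(\beta^2b)$. For large $b$, Markov's inequality gives $\sum_kE_k\le\beta I$, except with probability $1/32$.

It remains to check the cap. A kept query with $|x_k|\le U_k/2$ uses at most $17n_k$ labels in conditional expectation. Any other query uses at most $n_k+\bar n/L$ labels, and the expected number of these is at most $\sum_kh(2x_k)\le2^pI$. The expected total is thus at most $(17+2^p\beta^{-3})\bar n$, so the cap is exceeded with probability at most $1/64$. The three failure probabilities sum to $1/16$.

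**Rejection.** Suppose $\|x\|_p>(1+\gamma)\varepsilon$. Let $y_k=\min\{(1-\beta)|x_k|,2\varepsilon\}$, replaced by $0$ if it is below $\beta\tau_k$. Then
$$\|y\|_p\ge\big((1-\beta)(1+\gamma)-\beta\big)\varepsilon .$$

Fix $k$ with $y_k>0$ and put $w=\max\{1,h(y_k)\}$. Condition on a threshold $U_k\le y_k$. The query is then kept, and $n_kx_k^2/\sigma_k^2\ge b(1+\lambda_ky_k^2)\ge bw$.

If $\Gamma<\beta|x_k|$, every running mean exceeds $y_k$ in absolute value, so $Z_k\ge w$. By Lemma A.1, the opposite event has probability at most $2e^{-\beta^2bw/2}$. For large $b$, this is at most $\beta^2e^{-w}$ for all $w\ge1$. Consequently
$$\mathbb E[e^{-\beta Z_k}\mid U_k]\le(1+\beta^2)e^{-\beta w}\le e^{-(\beta-\beta^2)w}.$$
The event $U_k\le y_k$ has probability $\min\{1,h(y_k)\}$. Whether or not $h(y_k)\ge1$, it follows that $\mathbb Ee^{-\beta Z_k}\le e^{-\beta(1-2\beta)h(y_k)}$. By independence,
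$$\mathbb P(\text{accept})\le\exp\Big(\beta I\big[(1+\beta)^p+2\beta-(1-2\beta)\big((1-\beta)(1+\gamma)-\beta\big)^p\big]\Big).$$
As $\beta\to0$, the bracket tends to $1-(1+\gamma)^p<0$. For small $\beta$ it is at most $-\beta$, so the probability is at most $e^{-\beta^2I}\le\delta$. ∎

## Appendix B. Proofs from Section 4

**Lemma B.1 (Repair).** There is a constant $C_1\ge1$ with the following property. If $\mathcal R(s-a,\varepsilon)\le Kn$, then with probability at least $15/16$ the output of Repair$(a,n,\varepsilon)$ is within $C_1\varepsilon$ of $s$ in $\ell_p$.

*Proof.* The case $n=0$ is immediate. Otherwise let $x=s-a$ and $H=\{k:|x_k|>u/2\}$. Since $\||x|\wedge u\|_p\le\varepsilon$, we have $|H|\le(2\varepsilon/u)^p$.

By Lemma A.1, the uncapped run uses at most $17Kn+|H|nM\lesssim Kn$ labels in expectation, and
$$\mathbb E\|\hat x-x\|_p^p\lesssim|H|u^p+\sum_{k\notin H}\big(|x_k|^p+u^p/M\big)\lesssim\varepsilon^p.$$
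Apply Markov's inequality to both quantities. Clipping cannot increase the error. ∎

**Proof of Proposition 4.1.** By Theorem 3.1, the probability of ever accepting a vector with error above $\varepsilon$ is at most $\sum_{i\ge1}2\cdot2^{-i-1}\delta=\delta$.

Round $i$ costs $O(B_i+i\mathcal V)=O(B_i)$. If $B_i\ge B^*$, then given the past, the algorithm stops in round $i$ with probability at least $1-\frac18-\frac1{16}-\frac1{16}=\frac34$. From then on, the cost bound doubles in each round while the probability of continuing falls by a factor of four. The expected cost is therefore $O(B^*+\mathcal V)$.

Every proposal is $B$-good once $B\ge K\lceil\bar\sigma^2K^{2/p}/\varepsilon_0^2\rceil$. So PRA stops almost surely on every instance. ∎

**Lemma B.2 (Select).** With probability at least $15/16$, the output $a$ of Select$(A,\varepsilon)$ satisfies, for all $u\in(0,\infty]$,
$$\big\||s-a|\wedge u\big\|_p\le5\|d(s)\wedge u\|_p+32\varepsilon .$$

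*Proof.* Let $a_k^*\in A_k$ be nearest to $s_k$. Put $\Delta=|a_k-a_k^*|$ and $z_k=\Delta\mathbf 1\{\Delta>4d_k\}$. Then $|s_k-a_k|\le5d_k+z_k$.

If $n_k=0$, then $z_k^p\le\phi_k(0)$. Otherwise let $\bar Y$ be the sample mean. The selection rule gives $\Delta\le2|\bar Y-a_k^*|\le2|\bar Y-s_k|+2d_k$, so $z_k\le4|\bar Y-s_k|$. By the definition of $\phi_k$,
$$z_k^p\le\phi_k(n_k)\exp\big(16n_k(\bar Y-s_k)^2/\bar\sigma^2\big).$$
A centered sub-Gaussian variable $X$ with variance proxy $v$ satisfies $\mathbb Ee^{X^2/(4v)}\le\sqrt2$. Taking $v=\bar\sigma^2/(64n_k)$ and summing gives $\mathbb E\|z\|_p^p\le\sqrt2\,\varepsilon^p$. By Markov's inequality, $\|z\|_p\le32\varepsilon$ with probability at least $15/16$. ∎

**Proof of Theorem 4.2.** Take $\gamma=1$ and $\varepsilon_1=\varepsilon_0/37$. The proposer runs Select$(A,\varepsilon_1)$ if its budget allows, and otherwise returns $0$. On the event in Lemma B.2, $\mathcal R(s-a,\varepsilon_0)\le\mathcal R(d(s),\varepsilon_1)$. Apply Proposition 4.1 with $B^*=64\mathcal D(A,\varepsilon_1)+\mathcal R(d(s),\varepsilon_1)$. ∎

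## Appendix C. Proof of Theorem 5.1: Certification Lower Bound

Fix a Gaussian instance with score vector $s$. We may assume $T=\mathbb E_sN<\infty$. Put $T_k=N_k/\sigma_k^2$ and $t_k=\mathbb E_sT_k$, so that $T=\sum_k\sigma_k^2t_k$.

To *move* a score by $u\le1/2$ means to shift it by $u$ toward the farther endpoint of $[0,1]$. The laws of the LLM judges stay fixed.

Represent the centered labels of query $k$, signed in this direction and divided by $\sigma_k^2$, as increments of a standard Brownian motion $W_k$ over intervals of length $\sigma_k^{-2}$. Then $T_k$ is a stopping time for the filtration of $W_k$, enlarged at time zero by all other randomness. The likelihood ratio of the transcript under moves $(x_k)$ is
$$\prod_k\Lambda_k,\qquad\Lambda_k=\exp\big(x_kW_k(T_k)-x_k^2T_k/2\big).$$
For deterministic moves, the KL divergence is $\frac12\sum_kt_kx_k^2$.

Let $X$ be a random vector of moves with $\mathbb P(\|X\|_p\le2\varepsilon)\le\delta$, and let $Q$ be the resulting mixture law of the transcript. The event $\{\|\hat s-s\|_p\le\varepsilon\}$ has probability at least $1-\delta$ under $\mathbb P_s$ and at most $2\delta$ under $Q$. By data processing,
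$$\mathrm{KL}(\mathbb P_s,Q)\ge(1-\delta)\log\tfrac1{2\delta}-\log2\ge L/2.\tag{5}$$

**Step 1: Dense moves.** Taking $X=3\tau$ in (5) gives, for every $p$,
$$T\ge L\|\sigma\|_p^2/(9\varepsilon^2).\tag{6}$$

**Step 2: Sparse moves, for $p>2$.** Let $u=\min\{3\varepsilon,1/2\}$ and $r=\lceil(3\varepsilon/u)^p\rceil$. Moving any $r$ scores by $u$ gives norm at least $3\varepsilon$. By (5), the set $S=\{k:t_k<L/(ru^2)\}$ has fewer than $r$ elements.

Hölder's inequality gives $\sum_{k\in S}\sigma_k^2\le r^{1-2/p}\|\sigma\|_p^2$. Together with (6),
$$\frac{L\|\sigma\|_2^2}{ru^2}\le T+\frac{L\|\sigma\|_p^2}{r^{2/p}u^2}\le2T.$$
Since $ru^2\asymp\max\{\varepsilon^2,\varepsilon^p\}$, this gives the second term of (2).

**Step 3: The number of queries inspected.** Let $r=\lceil(6\varepsilon)^p\rceil$. Our assumption on $\tau$ gives $(6\varepsilon)^p\le K/2$, so $2r-1\le K$. Let $S$ consist of the $2r-1$ queries with the smallest values of $\mathbb P_s(N_k\ge1)$. These probabilities sum to at most $2rT/K$.

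Independently move each score in $S$ by $1/2$ with probability $1-\rho$, where $\rho=e^{-L/r}/4$. At least $r$ scores move, except with probability $\binom{2r-1}r\rho^r\le\delta$.

Each factor $\rho+(1-\rho)\Lambda_k$ of the mixture likelihood ratio is at least $\rho$, and equals $1$ if $N_k=0$. So (5) gives
$$L/2\le(L/r+\log4)\cdot2rT/K,$$
and hence $T\gtrsim KL/m$. This completes the proof for $p\ne2$.

**Step 4: All scales, for $p=2$.** Let $H_k=T_k+\max_{t\le T_k}W_k(t)^2$. Doob's inequality gives $\mathbb E_sH_k\le5t_k$.

**Lemma C.1.** For a move of size $u$ and any $q\in(0,1/2]$,
$$\mathbb E_s[-\log(1-q+q\Lambda_k)]\le8q^2u^2t_k+4q\,\mathbb P_s(H_k\ge u^{-2}).$$

*Proof.* Let $\Lambda(t)=e^{uW_k(t)-u^2t/2}$ and $f(z)=-\log(1+q(z-1))$. Let $\zeta$ be the first time at which $t+W_k(t)^2=u^{-2}$. Up to time $\zeta$ we have $\Lambda\le e$. Thus $f(\Lambda(\zeta))\ge-2q$, while $f\le2q$ on $[0,\infty)$. It follows that
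$$f(\Lambda(T_k))\le f(\Lambda(T_k\wedge\zeta))+4q\,\mathbf 1\{H_k\ge u^{-2}\}.$$
Now use $-\log(1+y)\le-y+y^2$ for $y\ge-1/2$. The linear term has mean zero by optional stopping. By the Itô isometry, $\mathbb E_s(\Lambda(T_k\wedge\zeta)-1)^2\le e^2u^2t_k$. ∎

Recall that $u_*=\varepsilon/\sqrt m=\min\{1,\varepsilon/\sqrt L\}$. Let $\ell_k\ge0$ be the number of integers $\ell\ge1$ for which $u_{k\ell}:=2^\ell\tau_k\le u_*/2$. For these levels define
$$\kappa_{k\ell}=2^{-\ell}t_k+u_{k\ell}^{-2}\,\mathbb P_s(H_k\ge u_{k\ell}^{-2}).$$
Summing two geometric series gives
$$\sum_\ell\kappa_{k\ell}\le t_k+\tfrac43\mathbb E_sH_k\le8t_k.\tag{7}$$
By Lemma C.1, independently moving score $k$ by $u_{k\ell}$ with probability $2^{-\ell}$ contributes at most $8\cdot2^\ell\tau_k^2\kappa_{k\ell}$ to the KL divergence.

Call level $\ell$ *neglected* at query $k$ if $\kappa_{k\ell}\le L/(150\varepsilon^2)$. Let $j_k$ be the largest neglected level, or $0$ if there is none. We claim that
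$$\sum_{k:j_k\ge1}2^{j_k}\tau_k^2<8\varepsilon^2.\tag{8}$$

Suppose not. Every summand is at most $\varepsilon^2$, so some subset of them has sum $\mu\in[8\varepsilon^2,9\varepsilon^2]$. On that subset, independently move score $k$ by $u_{kj_k}$ with probability $2^{-j_k}$.

Then $\|X\|_2^2$ has mean $\mu$ and is a sum of independent terms in $[0,\varepsilon^2/L]$. The multiplicative Chernoff bound gives
$$\mathbb P(\|X\|_2^2\le4\varepsilon^2)\le e^{-\mu L/(8\varepsilon^2)}\le\delta .$$
But the KL divergence is at most $8\mu L/(150\varepsilon^2)<L/2$. This contradicts (5) and proves (8).

By (8), $\sum_k\sigma_k^2j_k\le8\|\sigma\|_2^2$. No level above $j_k$ is neglected, so (7) yields
$$\frac{1200\,\varepsilon^2T}L\ge\sum_k\sigma_k^2(\ell_k-j_k)\ge\sum_k\sigma_k^2\ell_k-8\|\sigma\|_2^2 .$$
Combining this with (6) gives $T\gtrsim L\varepsilon^{-2}\sum_k\sigma_k^2(1+\ell_k)$. Finally, $1+\ell_k\asymp\log(e+\|\sigma\|_2^2/(m\sigma_k^2))$. ∎

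## Appendix D. Proof of Theorem 5.3: Local Minimax Lower Bound

Let $T$ be the supremum in the theorem, which we may assume finite. Theorem 5.1 gives $T\gtrsim\mathcal V$. We treat the other two terms separately.

### D.1 The Repair Cost

Write $\mathcal R(d(s),64\varepsilon)=Kn$. Suppose that $n\ge1$ and $T\le Kn/16$. With $u=\bar\sigma/\sqrt{n-1}$, minimality of $n$ gives $\|d(s)\wedge u\|_p>64\varepsilon$. Let $x_1,\dots,x_r$ be the $r=\lceil K/2\rceil$ largest entries of $d(s)\wedge u$. Then $\sum_ix_i^p>(64\varepsilon)^p/2$.

Start from any vector in $\prod_kA_k$. Draw a uniform injection $\pi:[r]\to[K]$ and independent uniform $\omega_i\in\{1/4,1/2\}$. Move coordinate $\pi(i)$ by $\omega_ix_i$. The resulting vector $s'$ lies in $\mathcal S(A,s)$, and so does the vector obtained by omitting any one move.

Fix $i$, condition on the other moves, and let $\mathbb P_0$ be the law without move $i$. The position $k=\pi(i)$ is uniform on at least $K/2$ queries, so the average of $\mathbb E_0N_k$ is at most $n/8$. The average total variation distance between $\mathbb P_0$ and the law with move $i$ is then at most $1/8$:

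- If $n=1$, the distance is at most $\mathbb P_0(N_k\ge1)\le\mathbb E_0N_k$.
- If $n\ge2$, the average KL divergence is at most $\frac n8\cdot\frac{u^2}{8\bar\sigma^2}\le\frac1{32}$, and Pinsker's inequality applies.

Under $\mathbb P_0$ the output is independent of $\omega_i$. It therefore misses the moved value by at least $x_i/8$ with probability at least $1/2$. Under the true law, this event $F_i$ has probability at least $3/8$.

Let $S=\sum_i(x_i/8)^p\mathbf 1_{F_i}$ and $S_{\max}=\sum_i(x_i/8)^p$. Since $\mathbb ES\ge\frac38S_{\max}$, we have $S\ge S_{\max}/4>\varepsilon^p$ with probability at least $1/6$. But $\|\hat s-s'\|_p^p\ge S$, which contradicts certification. Hence $T\ge\mathcal R(d(s),64\varepsilon)/16$.

### D.2 The Disagreement Cost

**Truncation.** Put $\theta=2^{p+4}e$ and $\psi_\Delta(n)=(\Delta\wedge\varepsilon)^pe^{-n\Delta^2/\bar\sigma^2}$. For query $k$, let $\Delta$ range over the distances between elements of $A_k$. Define
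$$D'=\min\Big\{\sum_kn_k:\ n\in\mathbb N_0^K,\ \sum_k\max_\Delta\psi_\Delta(n_k)\le\theta\varepsilon^p\Big\}.$$
If $\varepsilon\ge1$, then $D'=\mathcal D(A,\theta^{1/p}\varepsilon)$. If $\varepsilon<1$, add $\lceil p\bar\sigma^2/\varepsilon^2\rceil$ to every $n_k$ and use $\Delta^pe^{-p\Delta^2/\varepsilon^2}\le(\Delta\wedge\varepsilon)^p$. This gives
$$\mathcal D(A,\theta^{1/p}\varepsilon)\le D'+K(1+p\bar\sigma^2/\varepsilon^2)\le D'+p\mathcal V.$$
It therefore suffices to prove $T\ge D'/12$ when $D'>0$.

**Choosing hard pairs.** Let $\nu=D'/(\theta\varepsilon^p)$ and
$$w_k=\max_\Delta\min_{n\in\mathbb N_0}\big[n+\nu\psi_\Delta(n)\big].$$
Fix a pair in $A_k$ whose distance $\Delta_k$ attains the maximum.

For every $\Delta$, the minimizing $n$ is at most $\lfloor w_k\rfloor$, so $\nu\psi_\Delta(\lfloor w_k\rfloor)\le w_k$. If $\sum_kw_k<D'$, the allocation $(\lfloor w_k\rfloor)_k$ would be feasible with total below $D'$, which is impossible. So $\sum_kw_k\ge D'$, and for every $n\in\mathbb N_0^K$,
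$$\sum_kn_k\le D'/2\quad\Longrightarrow\quad\sum_k\psi_{\Delta_k}(n_k)\ge\theta\varepsilon^p/2.\tag{9}$$

**The posterior.** Draw each $s_k'$ independently and uniformly from its pair. Then $d(s')=0$, so $s'\in\mathcal S(A,s)$. Suppose that $T<D'/12$.

Let $G_k$ be the sum of $(Y-s_k')/\bar\sigma$ over the labels $Y$ drawn on query $k$. Wald's identity gives $\mathbb EG_k^2=\mathbb EN_k$. Since $G_k=0$ when $N_k=0$, the integer $\tilde n_k=N_k+\lceil G_k^2\rceil$ has mean at most $3\mathbb EN_k$.

Let $o_k$ be the absolute posterior log-odds between the two values of $s'_k$. It is a function of the transcript, and
$$o_k\le\frac{\Delta_k|G_k|}{\bar\sigma}+\frac{\Delta_k^2N_k}{2\bar\sigma^2}\le1+\frac{\Delta_k^2\tilde n_k}{\bar\sigma^2}.$$
By Markov's inequality and (9), with probability at least $1/2$ the transcript satisfies
$$\sum_k(\Delta_k\wedge\varepsilon)^pe^{-o_k}\ge\theta\varepsilon^p/(2e).$$

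Condition on such a transcript, including the algorithm's randomness. The likelihood factorizes, so the $s_k'$ remain independent. Let $F_k$ be the event that $s_k'$ is the element of its pair farther from $\hat s_k$, with ties broken arbitrarily. It has conditional probability at least $e^{-o_k}/2$.

The sum $S=\sum_k(\Delta_k\wedge\varepsilon)^p\mathbf 1_{F_k}$ thus has conditional mean $\mu\ge2^{p+2}\varepsilon^p$ and variance at most $\varepsilon^p\mu$. By Chebyshev's inequality, $S>\mu/2$ with conditional probability at least $1/2$. In that case $\|\hat s-s'\|_p^p\ge2^{-p}S>\varepsilon^p$. The algorithm therefore fails with probability at least $1/4$, a contradiction. ∎

## Appendix E. Proof of Theorem 6.1: Choosing Among Tables

We construct a proposer for Proposition 4.1, with $\gamma=1$. Put $L'=\log(64|\mathfrak A|)$, $\varepsilon_2=\varepsilon_0/(5C_2+32)$ and $V'=\mathcal V(\varepsilon_2,e^{-L'})$, where $C_2$ is a constant chosen below.

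Given a budget $B$, let $u=\bar\sigma/\sqrt{\lfloor B/K\rfloor}$. Call a table *affordable* if $64\mathcal D(A,\varepsilon_2)\le B/2$. Define $\tau_k,h,U_k,g_k$ as in the audit, with parameters $\varepsilon_2$, $L'$ and $\beta=1$. The proposer does the following.

1. On each kept query, it draws $\lceil8\sigma_k^2U_k^{-2}\log(128V')\rceil$ labels, with mean $\tilde s_k$.
2. It chooses the affordable table that minimizes $G_A=\sum_{k\text{ kept}}g_k(\operatorname{dist}(\tilde s_k,A_k)\wedge u)$.
3. It runs Select on that table with accuracy $\varepsilon_2$.

It returns $0$ if step 1 would cost more than $B/2$, or if no table is affordable.

Fix $A^*\in\mathfrak A$ and suppose that
$$B\ge B^*:=128\,\mathcal D(A^*,\varepsilon_2)+\mathcal R(d^{A^*}(s),\varepsilon_2)+C_3V'\log(eV').$$
The calculation (4) also holds for $\beta=1$. So for large $C_3$, step 1 exceeds its budget with probability at most $1/64$.

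The expected number of kept queries is at most $V'$. Hence $|\tilde s_k-s_k|\le U_k/2$ for all kept queries, except with probability $1/64$. Write $y^A=d^A(s)\wedge u$. Distance to a set is $1$-Lipschitz, so on this event every table satisfies
$$\sum_kg_k(y_k^A/2)\le G_A\le\sum_kg_k(2y_k^A).$$

The table $A^*$ is affordable and has $\|y^{A^*}\|_p\le\varepsilon_2$. By (3) and Markov's inequality, its upper sum is at most $2^{p+6}L'$, except with probability $1/64$.

Now consider a table with $\|y^A\|_p>C_2\varepsilon_2$. For $y_k^A\ge2\tau_k$, we have $\mathbb Ee^{-g_k(y_k^A/2)}\le e^{-h(y_k^A/2)/2}$. Over these coordinates, the values $h(y_k^A/2)$ sum to at least $L'(C_2/2-1)^p$. For large $C_2$, the lower sum is therefore at most $2^{p+6}L'$ with probability at most $e^{-L'}$. A union bound over the tables contributes another $1/64$.

Thus, with probability at least $15/16$, the chosen table has $\|y^A\|_p\le C_2\varepsilon_2$. By Lemma B.2, with overall probability at least $7/8$,
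$$\big\||s-a|\wedge u\big\|_p\le(5C_2+32)\varepsilon_2=\varepsilon_0 ,$$
so the proposal is $B$-good. Apply Proposition 4.1 and minimize over $A^*$. ∎
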